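# On the Worst-Case Slowdown of the Conjugate Gradient Method under a Change of the Spectrum

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much the conjugate gradient method can be slowed down when each ratio of consecutive eigenvalues is raised to a power not exceeding $a$, where $1<a\le2$. The arithmetic is exact, the initial guess is the worst possible, and neither the order nor the condition number is restricted. Suppose that $k$ iterations reduce the energy norm of the error by a factor $\varepsilon\le1/2$ before the change. Up to absolute constant factors, the largest number needed after it is $kr$, where $r$ is the least positive integer with $\binom{r+1/(a-1)}{r}\ge k$. The slowdown is thus bounded only if $a-1$ is polynomially small in $k$, and it has the order $k^{a-1}/(a-1)$ for $a-1\ge2/\log k$. The case $a=1$ is covered by the ordering theorem of Greenbaum and Strakoš. We also characterize the continuous increasing functions $f$ for which the worst-case count for $f(B)$ is polynomially bounded by that for $B$.

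## 1. INTRODUCTION

Consider a linear system $Ax=b$ whose matrix is symmetric positive definite, with distinct eigenvalues $\lambda_1<\dots<\lambda_m$. In exact arithmetic the iterates of the conjugate gradient method (CG) [10] satisfy

$$\|x-x^n\|_A^2=\min_{\deg p\le n,\ p(0)=1}\ \sum_{j=1}^m p(\lambda_j)^2\zeta_j^2, \tag{1.1}$$

where $\zeta_j$ is the energy norm of the component of $x-x^0$ in the $j$th eigenspace.

The dependence of (1.1) on the eigenvalues has a large literature. There are estimates for spectra with outliers [1, 11], estimates by Green functions [5, 6], and asymptotic results for spectra with a limiting distribution [2]. The examples in [3, 12] show that even very tight clusters can cost many iterations. These results estimate the convergence from the position of the eigenvalues. They do not bound the count for one spectrum by the count for another.

A comparison of the latter kind was given by Strakoš [14, Theorem 3.1], who built on a lemma of Greenbaum [7]. Let $By=c$ be a second system, with distinct eigenvalues $\mu_1<\dots<\mu_m$. Call two initial guesses *comparable* if they have the same $\zeta_j$. The theorem says that the error for $A$ is at most the error for $B$, at all steps and for all comparable guesses, exactly when

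$$\frac{\lambda_i}{\lambda_j}\le\left(\frac{\mu_i}{\mu_j}\right)^{a}\qquad\text{for all } i>j \tag{1.2}$$

holds with $a=1$. This condition is restrictive. For instance, it never holds for two different spectra with the same extreme eigenvalues. It therefore cannot compare the members of the family

$$\lambda_i=\lambda_1+\frac{i-1}{m-1}(\lambda_m-\lambda_1)\rho^{m-i},\qquad 0<\rho\le1, \tag{1.3}$$

on which the same paper observed large effects of small changes in $\rho$.

Any two spectra of the same size do satisfy (1.2) for some $a$. The least such $a$ is the largest factor by which a gap $\log\mu_{i+1}-\log\mu_i$ has been stretched. We ask what remains of the ordering when $a>1$, particularly when $a$ is close to one. If $k$ iterations always suffice for $B$, how many can be needed for $A$?

For a spectrum filling a long interval, the count is proportional to the square root of the condition number, which suggests the answer $k^a$. In general, however, $k$ places no limit on the condition number, so it is not evident that any bound in terms of $k$ and $a$ exists. We show that for $1<a\le2$, and every tolerance not exceeding $1/2$, the answer has the order

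$$k\cdot\min\left\{r\ge1:\ \binom{\nu+r}{r}\ge k\right\},\qquad \nu=\frac1{a-1}. \tag{1.4}$$

This can exceed $k^a$ by an unbounded factor. For $a=1+2/\log k$ we have $k^a=e^2k$, whereas (1.4) has the order $k\log k$. The main tool is an inequality for the equilibrium measure under the map $x\mapsto x^a$ (Theorem 3.2).

The matrices in our lower bound are very ill-conditioned, and we do not claim that (1.4) is sharp when the condition number is bounded. Individual initial guesses and Greenbaum's model of rounding errors are discussed in Section 4.

## 2. THE SLOWDOWN: DESCRIPTION OF THE PROBLEM

For a nonempty compact set $S\subset(0,\infty)$ put $S^a=\{x^a:x\in S\}$ and

$$\varphi_n(S)=\min_{\deg p\le n,\ p(0)=1}\ \max_{x\in S}|p(x)|,\qquad k(S,\varepsilon)=\min\{n:\varphi_n(S)\le\varepsilon\}.$$

Throughout, $0<\varepsilon\le1/2$. A matrix written in place of $S$ stands for its spectrum. For each $n$, the number $\varphi_n(A)$ is the largest relative error in the energy norm over all initial guesses [7]. Hence $k(A,\varepsilon)$ is the worst-case iteration count.

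**DEFINITION 2.1.** For $a\ge1$ and an integer $k\ge1$, let $K_a(k,\varepsilon)$ be the supremum of $k(A,\varepsilon)$ over all $m$ and all pairs $A,B$ which satisfy (1.2) and $k(B,\varepsilon)\le k$.

We recall three classical facts (see [4, Section 2] and [5, Section 3]). Let $S$ have more than $n\ge1$ points, and let $q$ attain $\varphi=\varphi_n(S)$.

**(F1)** There are points $x_0<\dots<x_n$ in $S$ with $q(x_i)=(-1)^i\varphi$, and $\varphi_n(\{x_0,\dots,x_n\})=\varphi$. The zeros of $q$ satisfy $x_{i-1}<\theta_i<x_i$.

**(F2)** The set $q^{-1}([-\varphi,\varphi])$ contains $S$. It is a union of $n$ nondegenerate intervals, one in each $[x_{i-1},x_i]$, and its equilibrium measure gives each of them the mass $1/n$.

**(F3)** The Green function of the complement of this set, with pole at infinity, equals $n^{-1}\operatorname{arcosh}(q(x)/\varphi)$ for $x\le0$.

**DEFINITION 2.2.** A function $f:(0,\infty)\to(0,\infty)$ is an *$a$-map* if $1\le f(y)/f(x)\le(y/x)^a$ whenever $y>x$.

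**LEMMA 2.1.** *If $f$ is an $a$-map, then $k(f(S),\varepsilon)\le k(S^a,\varepsilon)$. Moreover,*

$$K_a(k,\varepsilon)=\sup\{k(S^a,\varepsilon):\ S\text{ compact},\ k(S,\varepsilon)\le k\}. \tag{2.1}$$

*Proof.* The first assertion is Greenbaum's argument [7]. Write $f(x)=f_1(x^a)$, where $f_1$ is a 1-map. For $x>0$ and complex $\theta\ne0$,

$$|1-f_1(x)/f_1(|\theta|)|\le\bigl|1-x/|\theta|\bigr|\le|1-x/\theta|.$$

It is therefore enough to move each zero $\theta$ of a minimizing polynomial for $S^a$ to $f_1(|\theta|)$.

Under (1.2), piecewise linear interpolation in logarithmic coordinates gives an $a$-map with $f(\mu_i)=\lambda_i$. This proves "$\le$" in (2.1). By (F1), the supremum is unchanged if $S$ is required to be finite, and the pairs $A=B^a$ then give "$\ge$". ∎

**COMMENT.** Our upper bounds for (2.1) will not depend on $\varepsilon$. In proving them we may assume that $S$ has more than $k$ points, since otherwise we can add points close to $S$ and retain $\varphi_k(S)\le\varepsilon$. We may then decrease $\varepsilon$ to $\varphi_k(S)$ and enlarge $S$ to

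$$E=q^{-1}([-\varepsilon,\varepsilon]),\qquad q(x)=\prod_{i=1}^k(1-x/\theta_i), \tag{2.2}$$

where (F1)–(F3) hold with $n=k$ and $\varphi=\varepsilon$.

## 3. THE SLOWDOWN: RESULTS AND DISCUSSION

For $a>1$ we write

$$\nu=\frac1{a-1},\qquad c_r=\binom{\nu+r}{r}=\prod_{i=1}^r\left(1+\frac\nu i\right),\qquad r_a(k)=\min\{r\ge1:c_r\ge k\}.$$

The results fall under three points.

(1) A hierarchy of large outlying clusters can be slowed down by the factor $r_a(k)/3$ when $1<a\le2$.

(2) For every spectrum and every $a>1$, the new count is at most $\lceil k^a(4^{a-1}+\sum_{j<k}j^{-a})\rceil$.

(3) When $a-1$ is much smaller than $1/\log k$, a better bound holds. Together, the two upper bounds show that the factor in (1) has the largest possible order.

### Point (1)

It is well known that a large outlying cluster may require several zeros of the CG polynomial [9, 11, 12]. In the following construction each cluster requires one zero before the change. After the change the number required must be rounded up, and every additional zero increases the requirements of all later clusters.

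**THEOREM 3.1.** *Let $a>1$, $N_1=1$, and $N_{i+1}=N_i+\lceil aN_i/i\rceil$. For every $k\ge1$ and $0<\delta<1$ there is a set $X$ of $N_k$ positive numbers with*

$$\varphi_k(X)<\delta,\qquad \varphi_{N_k-1}(X^a)>1-\delta. \tag{3.1}$$

*Hence $K_a(k,\varepsilon)\ge N_k$. We have $N_k\ge k^a/\Gamma(a+1)$, and for $a\le2$ also $N_k\ge k\,r_a(k)/3$.*

*Proof.* For a finite set $Y\subset(0,\infty)$ put

$$W(Y)=\sum_{y\in Y}\ \prod_{y'\in Y,\ y'\ne y}\frac{y'}{|y'-y|}.$$

Lagrange interpolation, evaluated at zero, gives $\varphi_{|Y|-1}(Y)\ge1/W(Y)$. To prove (3.1) we construct sets $X_i$ of $N_i$ points, and polynomials $q_i$ of degree $i$, such that

$$q_i(0)=1,\qquad \max_{X_i}|q_i|<\delta,\qquad W(X_i^a)<1+\delta.$$

Start with $X_1=\{1\}$ and $q_1=1-x$. Given $X_i$, let $n=\lceil aN_i/i\rceil$, adjoin the points

$$T(1+jcT^{-i}),\qquad j=0,\dots,n-1,$$

and put $q_{i+1}(x)=q_i(x)(1-x/T)$. Since $q_i(x)=O(x^i)$, we can fix $c>0$ so small that $|q_{i+1}|<\delta$ on $X_{i+1}$ for all large $T$.

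As $T\to\infty$, the terms of $W(X_{i+1}^a)$ which belong to old points tend to the terms of $W(X_i^a)$. A term which belongs to a new point is $O(T^{-aN_i+i(n-1)})$. It tends to zero, because $n-1<aN_i/i$. This completes the construction, and the choice $\delta=\varepsilon$ gives $K_a(k,\varepsilon)\ge N_k$.

By the logarithmic convexity of $\Gamma$,

$$N_k\ge\prod_{i<k}\left(1+\frac ai\right)=\frac{\Gamma(k+a)}{\Gamma(k)\Gamma(a+1)}\ge\frac{k^a}{\Gamma(a+1)}.$$

To account for the rounding, put $N_0=0$ and $\Delta_j=\sup_{i\ge0}(ji-N_i)$. Thus $\Delta_1=0$. If $\Delta_j$ is finite and $i>(\nu+1)\Delta_j/j$, then

$$\frac{aN_i}{i}\ge a\left(j-\frac{\Delta_j}{i}\right)>\frac{aj\nu}{\nu+1}=j,$$

so that $N_{i+1}-N_i\ge j+1$. The supremum defining $\Delta_{j+1}$ is consequently attained at some $i\le(\nu+1)\Delta_j/j+1$. It follows that $\Delta_{j+1}\le(1+(\nu+1)/j)\Delta_j+1$, or equivalently

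$$\Delta_{j+1}+\frac{j+1}{\nu}\le\left(1+\frac{\nu+1}{j}\right)\left(\Delta_j+\frac j\nu\right).$$

By induction, $\Delta_j+j/\nu\le jc_j/(\nu(\nu+1))$.

Now let $a\le2$, so that $\nu\ge1$, and let $r=r_a(k)$. If $r\ge2$, then $c_{r-1}<k$, and

$$N_k\ge(r-1)k-\Delta_{r-1}\ge(r-1)k/2.$$

Since also $N_k\ge k$, we obtain $N_k\ge rk/3$ in all cases. ∎

### Point (2)

We use standard potential theory [13]. Let $E$ be any union of disjoint intervals $[\alpha_j,\beta_j]$, where $0<\alpha_1<\beta_1<\dots<\alpha_l<\beta_l$. Let $\omega$ be its equilibrium measure, and let $g$ and $h_0$ be the Green functions of $\overline{\mathbb C}\setminus E$ with poles at $\infty$ and $0$, respectively. For $1\le j<l$, let $h_j$ be the harmonic function in this domain with boundary values one on the first $j$ intervals and zero on the others. Put $w_j=w_j(E)=h_j(\infty)$, so that

$$w_0=g(0),\qquad w_j=\omega((0,\beta_j])\quad(1\le j<l).$$

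These functions have the representations

$$g(z)=\text{const}+\int\log|z-x|\,d\omega(x),\qquad h_j(z)=w_j-\int\log|z-y|\,d\chi_j(y). \tag{3.2}$$

Here $\chi_0$ is the unit mass at zero minus a probability measure on $E$. For $j\ge1$, the measure $\chi_j$ is positive on the first $j$ intervals, where $h_j$ is superharmonic, and negative on the others, where it is subharmonic. In every case $\chi_j$ has total mass zero, and its positive part lies to the left of its negative part. Therefore

$$\int J\,d\chi_j\ge0\quad\text{for every nonincreasing function } J \text{ on } [0,\infty). \tag{3.3}$$

Taking $J(y)=1/(s+y)$ shows that $h_j(-s)$ is nonincreasing in $s>0$. Finally, put

$$\sigma(s)=s\frac{d}{ds}g(-s)=\int\frac{s}{s+x}\,d\omega(x).$$

**LEMMA 3.1.** *For $s>0$ and $0\le j<l$ we have $\sigma(s)h_j(-s)\le w_j$.*

*Proof.* For $x>0$, $y\ge0$ and $y\ne x$,

$$\frac1{x+s}\log\frac{|y-x|}{y+s}-\frac{\log|y-x|}{y+s}=-\int_y^\infty\frac{\log|t-x|}{(t+s)^2}\,dt.$$

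Indeed, both sides have the same derivative in $y$, extend continuously to $y=x$, and vanish at infinity. Integrate this identity with respect to $\omega$. The constant in (3.2) cancels, and we get

$$\int\frac1{x+s}\log\frac{|y-x|}{y+s}\,d\omega(x)=\frac{g(y)}{y+s}-J(y),\qquad J(y)=\int_y^\infty\frac{g(t)}{(t+s)^2}\,dt.$$

The function $J$ is nonincreasing, because $g\ge0$. By (3.2) and (3.3),

$$\int\frac{h_j(-s)-h_j(x)}{x+s}\,d\omega(x)=\int\left(\frac{g(y)}{y+s}-J(y)\right)d\chi_j(y)\le\int\frac{g(y)}{y+s}\,d\chi_j(y).$$

For $j\ge1$ the right-hand side vanishes, so $\sigma(s)h_j(-s)\le\int h_j\,d\omega=w_j$. For $j=0$ it equals $w_0/s$, while $h_0$ vanishes on $E$. ∎

The next lemma is a form of Hadamard's variational formula.

**LEMMA 3.2.** *If $\sigma$ and $h_j$ refer to the set $E^a$, then*

$$a\frac{d}{da}w_j(E^a)=\int_0^\infty\sigma(s)\,\frac{d}{ds}h_j(-s)\,ds,\qquad 0\le j<l. \tag{3.4}$$

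*Proof.* Since $(E^a)^{a'}=E^{aa'}$, it is enough to consider $a=1$. Let $G=2\partial g/\partial z$, $H=2\partial h_j/\partial z$ and $\Pi(z)=\prod_i(z-\alpha_i)(z-\beta_i)$. We use the classical formulas for several intervals (cf. [15, Section 14]). The functions $G\sqrt\Pi$ and $H\sqrt\Pi$ are real polynomials, except that for $j=0$ the latter has a simple pole at zero. The density of $\omega$ is $|G|/\pi$. The coefficients of $G\sqrt\Pi$, and hence the numbers $w_j$, depend smoothly on the endpoints.

Thus $GH$ is rational. Let $R_v$ be its residue at an endpoint $v$. We first show that

$$\partial w_j/\partial v=-R_v. \tag{3.5}$$

Let $v$ be a right endpoint, and let a tilde refer to $E\cup[v,v+t]$, with $t>0$ small. The function $h_j-\tilde h_j$ is harmonic off this set and vanishes on $E$. Its value at infinity is therefore

$$w_j-\tilde w_j=\int_v^{v+t}\bigl(h_j(x)-h_j(v)\bigr)\,d\tilde\omega(x).$$

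Let $\gamma_1,\gamma_2$ be the limits of $G(x)\sqrt{x-v}$ and $H(x)\sqrt{x-v}$ as $x\downarrow v$. The integrand is $(2\gamma_2+o(1))\sqrt{x-v}$, and the density of $\tilde\omega$ is $(\gamma_1+o(1))/(\pi\sqrt{v+t-x})$. The integral is thus $\gamma_1\gamma_2t+o(t)=R_vt+o(t)$. This proves (3.5) for right endpoints, and reflection gives it for left endpoints.

By (3.2), $GH=O(z^{-3})$ at infinity. Hence $zG(z)H(z)=\sum_v vR_v/(z-v)$, with $\sum_v vR_v=0$. The right-hand side of (3.4) now equals

$$\int_0^\infty sG(-s)H(-s)\,ds=\int_0^\infty\sum_v\frac{vR_v}{s+v}\,ds=-\sum_vR_v\,v\log v.$$

By (3.5) this is also the left-hand side, since $v^a$ has the derivative $v\log v$ at $a=1$. ∎

From now on let $L=\operatorname{arcosh}(1/\varepsilon)$. Note that $L\ge\operatorname{arcosh}2>1.31$.

**THEOREM 3.2.** *For $a\ge1$,*

$$w_j(E^a)\ge w_j(E)^a,\qquad 1\le j<l. \tag{3.6}$$

*If $\beta_1/\alpha_1\ge(1+\varepsilon)/(1-\varepsilon)$, then also*

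$$\frac{w_0(E^a)}{4L}\ge\left(\frac{w_0(E)}{4L}\right)^a. \tag{3.7}$$

*Proof.* In this proof all quantities refer to $E^a$. For $j\ge1$, Lemmas 3.1 and 3.2 and the monotonicity of $h_j(-s)$ give

$$-a\frac{dw_j}{da}\le-w_j\int_0^\infty\frac{d}{ds}\log h_j(-s)\,ds=w_j\log\frac{h_j(0)}{w_j}\le w_j\log\frac1{w_j}.$$

Thus $a^{-1}\log(1/w_j)$ is nonincreasing, which proves (3.6).

For $j=0$, note that $E^a$ inherits the assumption on $\beta_1/\alpha_1$. Split the integral in (3.4) at $s_0=\alpha_1/4$. By (3.2) we have $-\frac{d}{ds}h_0(-s)\le1/s$. The contribution of $(0,s_0)$ to $-a\,dw_0/da$ is therefore at most

$$g(-s_0)-g(0)\le w_0/4,$$

where we used that $g$ is concave on $(-\infty,\alpha_1]$ and vanishes at $\alpha_1$. By Lemma 3.1, the contribution of $(s_0,\infty)$ is at most $w_0\log(h_0(-s_0)/w_0)$.

The set contains the interval $I=[\alpha_1,\alpha_1(1+\varepsilon)/(1-\varepsilon)]$. We have $I\subset[\alpha_1,3\alpha_1]$ and $w_0(I)=L$. The monotonicity of Green functions in the domain, together with (3.2) for $I$, gives

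$$h_0(-s_0)\le L+\log(1+3\alpha_1/s_0)=L+\log13\le3L.$$

Since $3e^{1/4}<4$, we obtain $-a\,dw_0/da\le w_0\log(4L/w_0)$. Hence $a^{-1}\log(4L/w_0)$ is nonincreasing, and (3.7) follows. ∎

The quotient $L/w_0$ is the iteration count predicted by the asymptotic convergence factor. The other $w_j$ control the correction to this prediction. The first half of the next proof is the argument of Christiansen, Simon and Zinchenko for their Totik–Widom bounds [4, 5].

**LEMMA 3.3.** *We have*

$$k(E,\varepsilon)\le\left\lceil\frac{L}{w_0}+\sum_{j=1}^{l-1}\frac1{w_j}\right\rceil.$$

*Proof.* Let $n$ be the right-hand side, and let $F\supset E$ be the set in (F2) for this $n$. By (F1) and (F2), $F\subset[\alpha_1,\beta_l]$, and its equilibrium measure $\omega_F$ gives each gap of $E$ a mass of at most $1/n$. The difference of the two Green functions with pole at zero is harmonic off $F$. Evaluating it at infinity, we find

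$$w_0(E)-w_0(F)=\int h_0\,d\omega_F\le\frac1n\sum_{j=1}^{l-1}\ \sup_{\beta_j<y<\alpha_{j+1}}h_0(y).$$

Fix $y$ in the $j$th gap. On the circle $|z|=y$, formula (3.2) gives $h_0(z)\ge h_0(y)\ge h_0(y)h_j(z)$. Both $h_0$ and $h_j$ vanish on the part of $E$ outside this circle. The maximum principle in the exterior gives $w_0\ge h_0(y)w_j$. Using (F3), we conclude that

$$\operatorname{arcosh}\frac1{\varphi_n(E)}=nw_0(F)\ge w_0\left(n-\sum_{j=1}^{l-1}\frac1{w_j}\right)\ge L.\qquad∎$$

**THEOREM 3.3.** *For $a\ge1$,*

$$K_a(k,\varepsilon)\le\left\lceil k^a\left(4^{a-1}+\sum_{j=1}^{k-1}j^{-a}\right)\right\rceil. \tag{3.8}$$

*Proof.* Take $E$ as in (2.2). By (F2) and (F3), we have $l\le k$, $w_0(E)=L/k$, and $w_j(E)\ge j/k$ for $1\le j<l$.

On $[0,2\theta_1]$ we have $|q(x)|\le|1-x/\theta_1|$. The first interval of $E$ therefore contains $[(1-\varepsilon)\theta_1,(1+\varepsilon)\theta_1]$. Theorem 3.2 gives

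$$L/w_0(E^a)\le4^{a-1}k^a,\qquad 1/w_j(E^a)\le(k/j)^a.$$

It remains to apply Lemma 3.3 to $E^a$. ∎

### Point (3)

As $a\to1$, the bound (3.8) retains a factor $\log k$. We shall reduce this factor by an explicit construction, which repeats the larger zeros of $q$ more often than the smaller ones.

Put $\psi(d)=d/(1-e^{-d})$, with $\psi(0)=1$. This function is positive. For $d\ne0$, the function $\log|1-e^{ad}|$ is concave in $a>0$, and so

$$\log|1-e^{ad}|\le\log|1-e^d|+(a-1)\psi(d). \tag{3.9}$$

Thus $\psi$ measures the loss caused by moving one zero. We first bound the total loss.

**LEMMA 3.4.** *Let $q$ be as in (2.2), and let $x>0$. Put $\Lambda=\log(1/\varepsilon)$, $d_i=\log(x/\theta_i)$ and $\Sigma=\sum_{d_i>1}d_i$. Then*

$$\sum_{i=1}^k\psi(d_i)\le41\Lambda+23\Sigma.$$

*Proof.* Let $V(s)=kg(-s)=\operatorname{arcosh}(q(-s)/\varepsilon)$. The function $g(-z^2)$ is positive and harmonic for $\operatorname{Re}z>0$, so Harnack's inequality in the half-plane gives $2sV'(s)\le V(s)$. Also

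$$V'(s)\ge\frac{d}{ds}\log q(-s),\qquad V(s)\le\log\frac{2q(-s)}{\varepsilon}\le2\Lambda+\log q(-s).$$

Consequently, for every $s>0$,

$$\sum_i\left[\frac{2s}{s+\theta_i}-\log\left(1+\frac s{\theta_i}\right)\right]\le2\Lambda.$$

Replace $s$ by $st$, multiply by $t^{-2}$, and integrate over $t\ge1$. The result is

$$\sum_i\xi(s/\theta_i)\le2\Lambda,\qquad \xi(u)=u\log(1+1/u)-\log(1+u). \tag{3.10}$$

Choose $s=e^{-3}x$, so that $s/\theta_i=e^{d_i-3}$. For $d\le1$ we have $d/(e^d-1)\le2-d$. Together with $\xi(u)\ge u(\log(1/u)-1)$, this gives

$$\psi(d)\le e^d(2-d)\le e^3\xi(e^{d-3}).$$

For $d>1$ we have $\psi(d)\le2d$ and $-\xi(e^{d-3})\le\log(1+e^{d-3})\le d$. Hence (3.10) yields

$$\sum_i\psi(d_i)\le e^3(2\Lambda+\Sigma)+2\Sigma\le41\Lambda+23\Sigma.\qquad∎$$

**THEOREM 3.4.** *Let $b\ge2$ and $n\ge1$ be integers with $b^n\ge k$ and $46\,b\,(n+2)\le\nu$. Then*

$$K_a(k,\varepsilon)\le(n+2)k.$$

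*Proof.* Take $E$ and $q$ as in (2.2), and let $q_p(x)=\prod_{i>p}(1-x/\theta_i)$, an empty product being one.

We claim that $|q_p|\le1$ on $E$ for $p\ge1$. We may assume $p<k$. For $0<x\le x_p$, every factor lies in $[0,1]$. For $x\ge x_p$, the function $|q/q_p|$ is increasing, and its value at $x_p$ is at least $\varepsilon$. Hence $|q_p(x)|\le|q(x)|/\varepsilon$ there, which proves the claim.

Put

$$Q=q^2\prod_{t=0}^{n-1}q_{b^t},$$

and obtain $P$ from $Q$ by moving each zero $\theta_i$ to $\theta_i^a$, keeping $P(0)=1$. Every zero has multiplicity at most $n+2$.

Let $x\in E$. If $q(x)=0$, then $P(x^a)=0$. Otherwise use the notation of Lemma 3.4, and let $j$ be the number of indices with $d_i>1$. If $j\ge1$, there is a $p=b^t$, $0\le t<n$, with $p\le j\le bp$. The $d_i$ decrease with $i$, and $\log(e^d-1)\ge d/2$ for $d\ge1$. Therefore

$$\log|q_p(x)|=\log|q(x)|-\sum_{i\le p}\log(e^{d_i}-1)\le-\frac12\sum_{i\le p}d_i\le-\frac{\Sigma}{2b}.$$

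It follows that $\log|Q(x)|\le-2\Lambda-\Sigma/(2b)$. This also holds if $j=0$, since then $\Sigma=0$. By (3.9) and Lemma 3.4,

$$\log|P(x^a)|\le-2\Lambda-\frac{\Sigma}{2b}+\frac{n+2}{\nu}(41\Lambda+23\Sigma)\le-\Lambda.$$

Thus $|P|\le\varepsilon$ on $E^a$, and $\deg P\le(n+2)k$. ∎

We can now prove the main result.

**THEOREM 3.5.** *There is an absolute constant $C$ such that, for all $1<a\le2$, $k\ge1$ and $0<\varepsilon\le1/2$,*

$$\tfrac13\,k\,r_a(k)\le K_a(k,\varepsilon)\le C\,k\,r_a(k).$$

*For $a\ge2$ we have $k^a/\Gamma(a+1)\le K_a(k,\varepsilon)\le(4k)^a$.*

*Proof.* The lower bounds are contained in Theorem 3.1, and the upper bound for $a\ge2$ follows from (3.8).

Let $a\le2$ and $r=r_a(k)$. For $0<t<1$,

$$(1-t)^{-\nu}\ge t^r\sum_{j=0}^r\binom{\nu+j-1}{j}=t^rc_r.$$

The choice $t=r/(r+\nu)$ gives

$$k\le c_r\le(1+\nu/r)^r(1+r/\nu)^\nu. \tag{3.11}$$

Suppose first that $y=\nu/r\ge2000$. Then $k\le(e(1+y))^r$. Take $n=8r$ and $b=\lceil(e(1+y))^{1/8}\rceil$, so that $b^n\ge k$. The ratio $((e(1+y))^{1/8}+1)/y$ is decreasing, and it is below $1/500$ at $y=2000$. Hence $46b(n+2)\le460br\le\nu$, and Theorem 3.4 gives $K_a(k,\varepsilon)\le10kr$.

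Suppose next that $\nu<2000r$. By (3.11), $k^{a-1}\le e(1+r/\nu)$. Since $\nu\ge1$ and $\sum_{j\ge1}j^{-a}\le1+\nu$, the bound (3.8) gives

$$K_a(k,\varepsilon)\le(6+\nu)k^a\le7e(\nu+r)k\le7e\cdot2001\,kr.\qquad∎$$

**COMMENT.** We have not tried to optimize $C$. To read off the size of the slowdown for $a\le2$, note that Bernoulli's inequality and (3.11) give

$$(1+\nu)^{1+1/2+\dots+1/r}\le c_r\le(1+\nu)^r,\qquad (1+r/\nu)^\nu\le c_r\le e^\nu(1+r/\nu)^\nu.$$

By the first pair of inequalities, $K_a(k,\varepsilon)/k$ is bounded along a sequence of parameters exactly when $a-1=O(k^{-c})$ for some $c>0$. By the second pair, it has the order $k^{a-1}/(a-1)$ whenever $(a-1)\log k\ge2$.

## 4. CONCLUDING REMARKS

The ordering theorem in [14] applies to each pair of comparable initial guesses separately. For $a>1$ this is no longer possible without an assumption on the guesses. Below, errors are relative and are measured in the energy norms.

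**THEOREM 4.1.** *Let $a>1$.*

(i) *Assume (1.2). Let comparable guesses satisfy $\zeta_j^2\ge\tau^2\sum_i\zeta_i^2>0$ for all $j$, where $0<\tau\le1/2$. If the error for $B$ at step $k$ is at most $\varepsilon\le\tau^2$, then the error for $A$ at step $2K_a(k,\sqrt\varepsilon)$ is at most $\varepsilon$.*

(ii) *For every $n\ge1$ and $0<\delta<1$ there are a matrix $B$ and comparable guesses such that the error for $B$ at step one is at most $\delta$, while the error for $B^a$ at step $n$ exceeds $1-\delta$.*

*Proof.* (i) By (1.1), $\varphi_k(B)\le\varepsilon/\tau\le\sqrt\varepsilon\le1/2$. Now use Definition 2.1 and the inequality $\varphi_{2n}\le\varphi_n^2$.

(ii) Give $B$ the eigenvalue $1$ with $\zeta=1$, and the eigenvalues $jT$ with $\zeta=\delta/(njT)$, $1\le j\le n$. The polynomial $1-x$ proves the first claim. Let $p$ be the $n$th CG polynomial for $B^a$. By (1.1), the polynomial $p(T^ay)$ is $O(T)$ at the $n+1$ fixed points $y=0,1,2^a,\dots,n^a$. Its coefficients are therefore $O(T)$, and $p(1)=1+O(T^{1-a})$. The error tends to one as $T\to\infty$. ∎

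Greenbaum [8] showed that finite precision CG behaves like exact CG for a larger matrix, whose eigenvalues lie in small intervals about the original ones; see also [9]. Our upper bounds pass to such enclosures, uniformly in their relative width. For $0\le\eta<1$ put

$$S_\eta(A)=\bigcup_i\,[(1-\eta)\lambda_i,\ (1+\eta)\lambda_i].$$

**THEOREM 4.2.** *If (1.2) holds with $a\ge1$, and $k=k(S_\eta(B),\varepsilon)$, then*

$$k(S_\eta(A),\varepsilon)\le K_a(k,\varepsilon).$$

*This applies when $B$ and $A$ have the spectra (1.3) with the parameters $\rho$ and $\rho^a$, respectively, and with the same $m$, $\lambda_1$ and $\lambda_m$.*

*Proof.* Put $t_i=\log\mu_i$, $s_i=\log\lambda_i$ and $U=\log S_\eta(B)$. We construct a continuous function $F$ with $F(t_i)=s_i$ and slopes in $[0,a]$. Outside $[t_1,t_m]$ use the slope $a$.

On $[t_i,t_{i+1}]$ use, if possible, a constant slope not exceeding $a$ on $U$ and the slope zero off $U$. Then $F(U)$ contains $[s_i,s_{i+1}]$. Otherwise use the slope $a$ on $U$ and the required constant slope off $U$, which is at most $a$ by (1.2). Then $F(U)$ contains

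$$[s_i,\ s_i+a\log(1+\eta)]\quad\text{and}\quad[s_{i+1}+a\log(1-\eta),\ s_{i+1}].$$

Thus $f(x)=\exp F(\log x)$ is an $a$-map with $f(S_\eta(B))\supset S_\eta(A)$, and Lemma 2.1 applies.

For the last assertion, regard $i\in(1,m]$ in (1.3) as a real variable. Then

$$\frac{d}{di}\log\lambda_i=\left(1-\frac{\lambda_1}{\lambda_i}\right)\left(\frac1{i-1}+\log\frac1\rho\right).$$

Replacing $\rho$ by $\rho^a$ does not increase the first factor, and multiplies the second by at most $a$. Integration gives (1.2). ∎

Theorem 4.2 limits how steeply the count in the interval model can rise as $\rho$ decreases. It does not compare two actual floating point runs, and it does not locate the critical value of $\rho$ observed in [14].

Finally, Strakoš's theorem shows that the ordering is already decided by the first iteration. The same is true of polynomial slowdown.

**THEOREM 4.3.** *For a continuous, strictly increasing function $f:(0,\infty)\to(0,\infty)$, each of the following conditions implies the other two.*

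(A) *There are a constant $M$ and an integer $n\ge1$ such that*

$$\log\frac{f(y)}{f(x)}\le M\left(\log\frac yx\right)^{1/n}\qquad\text{whenever } 1<y/x\le e.$$

(B) *There are constants $M'$ and $a$ such that $k(f(B),\varepsilon)\le M'k(B,\varepsilon)^a$ for all symmetric positive definite $B$ and all $0<\varepsilon\le1/2$.*

(C) *There is an integer $n$ such that $k(f(B),\varepsilon)\le n$ whenever $0<\varepsilon\le1/2$ and $k(B,\varepsilon)=1$.*

*Proof.* For $y>x$ write $d=\log(y/x)$.

(A) ⇒ (B): Subdividing $[x,y]$ gives $\log(f(y)/f(x))\le2M\max(d,d^{1/n})$ for all $d>0$. Put $a=\max(2,4nM)$ and $f_0=f^{1/a}$. Then $D=\log(f_0(y)/f_0(x))$ satisfies $D\le\max(d,d^{1/n})/(2n)$. We claim that

$$(e^D-1)^n\le e^d-1,\qquad (1-e^{-D})^n\le1-e^{-d}.$$

For $d\ge1$ both inequalities follow from $D\le d/n$. For $d\le1$ they follow from $e^D-1\le2D\le d^{1/n}$ and $D^n\le d/2\le1-e^{-d}$.

Hence $|1-f_0(x)/f_0(\theta)|^n\le|1-x/\theta|$ for all $x,\theta>0$. Moving the zeros as in Lemma 2.1 and repeating each of them $n$ times, we get $k(f_0(B),\varepsilon)\le n\,k(B,\varepsilon)$. Since $f(B)=f_0(B)^a$, Theorem 3.5 gives

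$$k(f(B),\varepsilon)\le\bigl(4n\,k(B,\varepsilon)\bigr)^a.$$

(B) ⇒ (C): Take $n=\lceil M'\rceil$.

(C) ⇒ (A): Let $d\le1$ and $\varepsilon=\tanh(d/2)\le d/2$. Choose $B$ so that the spectrum of $f(B)$ consists of the $n+1$ extreme points of the Chebyshev polynomial $T_n$ transplanted to $[f(x),f(y)]$. The spectrum of $B$ lies in $[x,y]$, so $k(B,\varepsilon)=1$. With $D=\log(f(y)/f(x))$, condition (C) gives

$$\tanh^n(D/4)\le\frac1{T_n(\coth(D/2))}=\varphi_n(f(B))\le\frac d2.$$

Therefore $D\le4\operatorname{artanh}\bigl((d/2)^{1/n}\bigr)\le Md^{1/n}$, with $M=4\operatorname{artanh}(2^{-1/n})$. ∎

## REFERENCES

1. O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48:499–523 (1986).
2. B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39:300–329 (2001).
3. E. Carson, J. Liesen, and Z. Strakoš, Towards understanding CG and GMRES through examples, *Linear Algebra Appl.* 692:241–291 (2024).
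4. J. S. Christiansen, B. Simon, and M. Zinchenko, Asymptotics of Chebyshev polynomials, I. Subsets of $\mathbb R$, *Invent. Math.* 208:217–245 (2017).
5. J. S. Christiansen, B. Simon, and M. Zinchenko, Asymptotics of Chebyshev polynomials, V. Residual polynomials, *Ramanujan J.* 61:251–278 (2023); arXiv:2008.09669.
6. T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, From potential theory to matrix iterations in six steps, *SIAM Rev.* 40:547–578 (1998).
7. A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* 33:181–194 (1979).
8. A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.* 113:7–63 (1989).
9. A. Greenbaum and Z. Strakoš, Predicting the behavior of finite precision Lanczos and conjugate gradient computations, *SIAM J. Matrix Anal. Appl.* 13:121–137 (1992).
10. M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49:409–436 (1952).
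11. A. Jennings, Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method, *J. Inst. Math. Appl.* 20:61–72 (1977).
12. C. Musco, C. Musco, and A. Sidford, Stability of the Lanczos method for matrix function approximation, in *Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms*, 2018, pp. 1605–1624.
13. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge U.P., Cambridge, 1995.
14. Z. Strakoš, On the real convergence rate of the conjugate gradient method, *Linear Algebra Appl.* 154–156:535–549 (1991).
15. H. Widom, Extremal polynomials associated with a system of curves in the complex plane, *Adv. Math.* 3:127–232 (1969).
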